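\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\frakS}{\mathfrak{S}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{center}
{\Large When is adaptive RKHS regularization near-minimax\\[2mm] for Fredholm integral equations?}
\end{center}
\begin{center}
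Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine when a Hilbert norm adapted to a linear inverse problem performs as well, up to a constant, as any nonlinear method. The noise is Gaussian white noise, the solution lies in a known closed, bounded, symmetric convex subset of $L^2$, and the norm may depend on this set, the operator, the loss and the noise level. We prove that RKHS regularization attains the minimax rate for all Fredholm equations and all quadratic losses that are compact on the set if and only if the set is the unit ball of a Banach space of type 2. In that case the mean-square error is within a factor $21T^2$ of minimax, where $T$ is the type 2 constant. For de-noising the data, a uniform factor holds if and only if the predual space has weak cotype 2. In particular, for bounded solutions, a truncated form of the adaptive RKHS regularizer of Lu and Ou de-noises within a universal factor of minimax once its exploration measure is optimized. The type 2 criterion is specific to random noise: we construct a class without type 2 on which linear methods are always near-optimal under norm-bounded noise and quadratic loss.
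\end{abstract}

\section{Introduction}

Let $\calS$ and $\calT$ be compact subsets of $\R$ with finite measures $\nu$ and $\mu$, and let $K$ be a continuous function on $\calT\times\calS$. We study the recovery of $\phi\in L^2_\nu(\calS)$ from
\begin{equation}\label{eq:FIE}
y=L\phi+\sigma\dot W,\qquad L\phi(t)=\int_\calS K(t,s)\phi(s)\,\nu(ds),
\end{equation}
where $\dot W$ is Gaussian white noise on $L^2_\mu(\calT)$. Atomic measures give the discrete models. Tikhonov regularization minimizes
\begin{equation}\label{eq:tik}
\calE(\phi)+\lambda\|\phi\|_\square^2,\qquad \calE(\phi)=\|L\phi\|^2-2\ip{y,L\phi},
\end{equation}
and its accuracy depends on the norm $\|\cdot\|_\square$.

Lu and Ou \cite{LO}, building on \cite{LLA}, proposed to derive this norm from the operator. They weight $\calS$ by an exploration measure $\rho$, with density proportional to $\int|K(t,s)|\mu(dt)$, and use the reproducing kernel Hilbert space (RKHS) of the normal operator on $L^2_\rho$. They compare this norm with the $L^2_\rho$ norm in the small noise limit, and Lang and Lu \cite{LL} extend the comparison to a scale of such norms. These comparisons are spectral. As noted in \cite{LO}, they may not reach non-Hilbert norms such as the total variation.

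This leaves a basic question about the approach. Suppose that prior knowledge of $\phi$ is expressed by an arbitrary norm. \emph{Can a Hilbert norm adapted to the operator always do as well as the best nonlinear method?} We answer it, in the minimax sense, by a necessary and sufficient condition on the given norm. We also identify an exploration measure that is optimal, up to a constant, for de-noising bounded solutions. No decay of the spectrum and no source condition is assumed.

Linear estimators are known to be near-minimax in several settings: ellipsoids \cite{Pinsker}, orthosymmetric quadratically convex sets in diagonal models \cite{DLM}, and a single linear functional \cite{Donoho}. The closest work is that of Juditsky and Nemirovski \cite{JN1,JN2}. They allow arbitrary operators and prove near-optimality, up to logarithmic factors, on two families of sets called ellitopes and spectratopes. For de-noising, projection estimators are optimal up to a logarithmic factor on symmetric polytopes \cite{JZ}, and local entropy determines the minimax rate on convex sets \cite{N1}. Neykov \cite{N2,N3} gives efficient near-optimal estimators for certain type 2 bodies and for symmetric norm balls. To our knowledge, no necessary and sufficient condition covering all operators was known.

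\subsection{Main contributions}
Let the solution range over the unit ball of a Banach space $X$, assumed closed and bounded in $L^2_\nu$. The regularizer may depend on $X$, $L$, the loss and $\sigma$.
\begin{itemize}
\item \emph{A characterization for all quadratic losses} (Theorem \ref{thm:main}). If $X$ has type 2, an adaptive RKHS regularizer is minimax up to a factor that depends only on the type 2 constant. Otherwise there are a continuous kernel and a compact quadratic loss for which every linear estimator misses the minimax rate along a sequence $\sigma_k\to0$.
\item \emph{A characterization for de-noising, and the choice of exploration measure} (Theorem \ref{thm:denoise}). For estimating $L\phi$ with a uniform factor, the exact condition is weak cotype 2 of the predual of $X$. This includes $X=L^\infty$. There the minimax error is given, up to a universal factor, by the eigenvalues of the normal operator for the best exploration measure.
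\item \emph{A separation between random and bounded noise} (Theorem \ref{thm:bounded}). Under norm-bounded noise and quadratic loss, Maurey's extension theorem \cite{Maurey} shows that type 2 suffices for near-optimality of linear methods. We show that it is not necessary. For this we construct a space without type 2 in which every Hilbert-valued operator on a subspace extends. This property is called $M_2$ by Casazza and Nielsen \cite{CN}, who left open whether it implies type 2.
\end{itemize}

Section \ref{sec:rkhs} constructs the adaptive RKHS. Sections \ref{sec:main}--\ref{sec:bounded} prove the three theorems. Section \ref{sec:limits} discusses limitations, and Section \ref{sec:concl} concludes.

\section{An adaptive RKHS for a class of solutions}\label{sec:rkhs}

\subsection{Solution classes and errors}

\begin{definition}
A \emph{solution class} is a closed, bounded, convex set $\calF=-\calF\neq\{0\}$ in $L^2_\nu$. We write $X$ for its linear span, normed so that $\calF$ is the unit ball. A \emph{loss operator} is a bounded linear map $B$ from $L^2_\nu$ to a separable Hilbert space such that $B\calF$ is compact.
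\end{definition}

The identity is a loss operator when $\calF$ is compact, and $B=L$ always is. Let $X_*$ be the completion of $L^2_\nu$, modulo null vectors, in the seminorm $\|f\|_*=\sup_{\phi\in\calF}\ip{f,\phi}$. Continuous functions are dense in $X_*$. By the bipolar theorem, $X$ is the dual of $X_*$.

We compare two worst-case mean-square errors:
\begin{align*}
e^*(\sigma)&=\inf_{\widehat\theta}\ \sup_{\phi\in\calF}\ \E\|\widehat\theta(y)-B\phi\|^2,\\
e^{\rm lin}(\sigma)&=\inf_{M}\ \sup_{\phi\in\calF}\ \|(ML-B)\phi\|^2+\sigma^2\|M\|_\HS^2 .
\end{align*}
The first infimum is over all estimators, including \eqref{eq:tik} with any norm and any rule for $\lambda$. The second is over the linear estimators $My$. These include \eqref{eq:tik} with any Hilbert norm and any $\lambda$ fixed before $y$ is observed.

\subsection{The adaptive RKHS regularization}

For a probability measure $\eta$ on $\calF$, let $Q_\eta=\int\phi\otimes\phi\,\eta(d\phi)$ and
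\[
J(M,\eta)=\int\|(ML-B)\phi\|^2\eta(d\phi)+\sigma^2\|M\|_\HS^2,\qquad b(\eta)=\min_MJ(M,\eta).
\]
The minimum is attained at $M_\eta=BQ_\eta L^*(LQ_\eta L^*+\sigma^2I)^{-1}$. This is the posterior mean map for the Gaussian prior $\mathcal N(0,Q_\eta)$. Hence $b(\eta)$ is the trace of the posterior covariance of $B\phi$ under that prior.

The RKHS of this Gaussian measure is $H_\eta=Q_\eta^{1/2}(L^2_\nu)$, with norm $\|Q_\eta^{-1/2}\phi\|$. The minimizer of \eqref{eq:tik} with this norm and $\lambda=\sigma^2$ is
\begin{equation}\label{eq:est}
\widehat\phi_\eta=Q_\eta L^*(LQ_\eta L^*+\sigma^2I)^{-1}y .
\end{equation}
We adapt the RKHS to the problem by maximizing $b$. The following duality is classical in finite dimensions; see \cite{JN1}.

\begin{proposition}[The adaptive RKHS is the best linear method]\label{prop:dual}
The functional $b$ has a maximizer $\eta_*$, and
\[
\sup_{\phi\in\calF}\E\|B\widehat\phi_{\eta_*}-B\phi\|^2=e^{\rm lin}(\sigma)=b(\eta_*).
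\]
Moreover, $b(\eta_*)$ is the supremum of $b$ over finitely supported measures.
\end{proposition}

\begin{proof}
With the weak topology, $\calF$ is compact and metrizable, and $L$ and $B$ are continuous from $\calF$ to the norm topology. Comparison with $M=0$ shows that the minimum defining $b$ can be restricted to a fixed Hilbert--Schmidt ball. For such $M$ the integrands in $J$ are equicontinuous, so $b$ is continuous under weak convergence of measures. This gives the maximizer and the last assertion.

Clearly $e^{\rm lin}\ge b(\eta_*)$. For $\phi\in\calF$ and $0<t<1$, put $\eta_t=(1-t)\eta_*+t\delta_\phi$. Then
\[
b(\eta_*)\ge b(\eta_t)\ge(1-t)b(\eta_*)+tJ(M_{\eta_t},\delta_\phi).
\]
Thus $J(M_{\eta_t},\delta_\phi)\le b(\eta_*)$. As $t\to0$, $M_{\eta_t}\to M_{\eta_*}$ in the Hilbert--Schmidt norm, so $J(M_{\eta_*},\delta_\phi)\le b(\eta_*)$.
\end{proof}

\section{Minimax rates for all quadratic losses}\label{sec:main}

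Throughout, $\xi=(\xi_i)$ has independent standard Gaussian entries, and $|\cdot|$ is the Euclidean norm. The space $X$ has \emph{type 2} with constant $T$ if
\[
\E\Big\|\sum_i\xi_i\phi_i\Big\|_X^2\le T^2\sum_i\|\phi_i\|_X^2
\]
for all finite families in $X$. A space has \emph{cotype 2} if $(\sum\|f_i\|^2)^{1/2}\le C\,\E\|\sum\xi_if_i\|$ for some $C$ and all finite families.

\begin{theorem}[Characterization by type 2]\label{thm:main}
Let $\calF$ be a solution class.
\begin{itemize}
\item[\rm(a)] If $X$ has type 2 with constant $T$, then for every equation \eqref{eq:FIE}, every loss operator and every $\sigma>0$,
\[
\sup_{\phi\in\calF}\E\|B\widehat\phi_{\eta_*}-B\phi\|^2\le21\,T^2\,e^*(\sigma).
\]
\item[\rm(b)] If $X$ does not have type 2, there are a continuous kernel on $[0,1]\times\calS$ (with $\mu$ the Lebesgue measure), a compact operator $B$ and a sequence $\sigma_k\to0$ such that $e^{\rm lin}(\sigma_k)/e^*(\sigma_k)\to\infty$.
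\end{itemize}
\end{theorem}

\begin{remark}[Classical norms]
For $2\le p<\infty$, subspaces of $L^p$ have $T^2\le p-1$. So on the unit ball of the Sobolev space $W^{k,p}(0,1)$, no method improves on the adaptive RKHS by more than the factor $21(p-1)$, whatever the kernel. Part (b) applies to $W^{k,p}(0,1)$ with $1<p<2$ or $p=\infty$, and to functions of bounded variation.
\end{remark}

Part (a) follows the Gaussian prior scheme of \cite{JN1}. Part (b) needs a different idea: we choose the noise and the loss together, so that the linear error is a nuclear norm while the nonlinear error is at most a Gaussian width. We use the following consequence of Pisier's $K$-convexity theorem \cite{P82}.

\medskip\noindent
(P) \emph{If a Banach space has cotype 2 and its dual does not have type 2, then it contains $(1+\varepsilon)$-isomorphic copies of $\ell_1^n$ for all $n$ and $\varepsilon>0$.}
\medskip

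Call $U:L^2_\nu\to\R^n$ an \emph{observation map} if $U\phi=(\ip{f_i,\phi})_{i\le n}$ with continuous $f_i$. For a compact set $\Theta\subset\R^n$, let $w(\Theta)=\E\max_{\theta\in\Theta}\ip{\xi,\theta}$. Note that $w(U\calF)=\E\|\sum\xi_if_i\|_*$.

\begin{lemma}\label{lem:geom}
Suppose that $X$ does not have type 2, and let $D>0$. There are an observation map $U$, a subspace $E\subset\R^n$, and a finitely supported probability measure on $U\calF\cap E$ whose second moment matrix $Q$ has range $E$ and satisfies
\[
\tr Q^{1/2}>D\,w(U\calF\cap E).
\]
\end{lemma}

\begin{proof}
Let $\Theta\neq\{0\}$ be any symmetric compact set in $\R^n$. Let $a_i$ be the maximum of the $i$-th coordinate on $\Theta$, attained at $\theta^{(i)}$. Give $\theta^{(i)}$ the mass $p_i=a_i^2/|a|^2$. Then $Q=VV^\top$, where $V$ has columns $\sqrt{p_i}\,\theta^{(i)}$. The nuclear norm dominates the trace, so
\begin{equation}\label{eq:nuclear}
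\tr Q^{1/2}\ge\tr V=|a|.
\end{equation}

If $X_*$ does not have cotype 2, choose continuous $f_i$ with $(\sum\|f_i\|_*^2)^{1/2}>D\,\E\|\sum\xi_if_i\|_*$. Apply \eqref{eq:nuclear} to $U\calF$, for which $a_i=\|f_i\|_*$, and take $E=\R^n$.

If $X_*$ has cotype 2, then (P) gives, for $n=2^d$, an observation map with $\frac12[-1,1]^n\subset U\calF\subset[-1,1]^n$. The space $\ell_1^d$ embeds isometrically in $\ell_\infty^n$. After a linear change of coordinates, the section of $U\calF$ by $E=\R^d\times\{0\}$ therefore lies between the $\ell_1^d$ balls of radii $\frac12$ and $1$. For this section $|a|\ge\sqrt d/2$ and $w\le\sqrt{2\log(2d)}$. Take $d$ large.

In both cases, replace $E$ by the span of $U\calF\cap E$, and move a small mass onto a basis of $E$ lying in $U\calF$. Then $Q$ has range $E$, and the strict inequality persists.
\end{proof}

\begin{lemma}\label{lem:block}
Suppose that $X$ does not have type 2, and let $k\ge1$ and $m\ge0$ be integers. There are an observation map $A$, a matrix $M$ and a finitely supported probability measure $\eta$ on $\calF$ such that $B=MA$ has the following properties.
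\begin{itemize}
\item[\rm(i)] Some estimator of $B\phi$ from $A\phi+\xi$ has mean-square error at most $1$ on $\calF$.
\item[\rm(ii)] Let $g\sim\mathcal N(0,Q_\eta)$. Given $Ag+\xi$ and any $m$ further linear observations of $g$ with independent Gaussian noise, the posterior covariance of $Bg$ has trace at least $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $U,E,Q$ from Lemma \ref{lem:geom} with $D=6k+2m$. Write $\Theta=U\calF$ and $w=w(\Theta\cap E)>0$. Let $P$ be the orthogonal projection onto $E^\perp$, and set
\[
Q_\varepsilon=Q+\varepsilon P,\qquad A=Q_\varepsilon^{-1/2}U,\qquad B=(3w)^{-1/2}Q_\varepsilon^{-1/4}U.
\]

For (i), the data are equivalent to $z=\theta+Q_\varepsilon^{1/2}\xi$ with $\theta=U\phi$. Let $\widehat\theta$ be the point of $\Theta$ nearest to $z$ in the norm $|Q_\varepsilon^{-1/4}\cdot|$, and put $\Delta=\widehat\theta-\theta\in2\Theta$. The variational inequality for this projection gives
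\[
|Q_\varepsilon^{-1/4}\Delta|^2\le\ip{Q_\varepsilon^{-1/2}(z-\theta),\Delta}=\ip{\xi,\Delta}.
\]
In particular $|P\Delta|^2\le\varepsilon^{1/2}|\xi|\operatorname{diam}\Theta$. Hence, for every $\theta\in\Theta$,
\[
\E|Q_\varepsilon^{-1/4}\Delta|^2\le\E\max\big\{\ip{\xi,x}:x\in2\Theta,\ |Px|^2\le\varepsilon^{1/2}|\xi|\operatorname{diam}\Theta\big\}.
\]
By compactness and dominated convergence, the right side tends to $2w$ as $\varepsilon\to0$. Fix $\varepsilon$ so that it is at most $3w$. This proves (i).

For (ii), let $\eta$ be a lift to $\calF$ of the measure in Lemma \ref{lem:geom}, so that $Ug\sim\mathcal N(0,Q)$. Given $Ag+\xi$, the posterior covariance of $Ug$ is $Q/2$, and that of $Bg$ is $\Sigma=Q^{1/2}/(6w)$. Further observations subtract a positive semi-definite matrix of rank at most $m$ that is dominated by $\Sigma$. Also
\[
\|Q\|^{1/2}\le\max_{\theta\in\Theta\cap E}|\theta|\le\sqrt{\pi/2}\,w\le2w.
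\]
So the remaining trace is at least $(Dw-2mw)/(6w)=k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Part (a).} By Proposition \ref{prop:dual}, it suffices to bound $b=b(\eta)$ for a finite sum $\eta=\sum p_i\delta_{\phi_i}$. The vector $g=\sum\xi_i\sqrt{p_i}\,\phi_i$ has law $\mathcal N(0,Q_\eta)$, and $\E\|g\|_X^2\le T^2$. With $t=\frac{3\sqrt3}{2}T\geq 1$, Markov's inequality gives $\PP(g\notin t\calF)\le p:=4/27$.

By scaling, the minimax error on $t\calF$ at noise level $\sigma$ is $t^2e^*(\sigma/t)$. This is at most $t^2e^*(\sigma)$, since noise can be added to the data.

Generate the data from $\phi=g$, and let $\widehat\theta$ be any estimator. The residual $Bg-\E[Bg\mid y]$ is a centered Gaussian vector independent of $y$. Its squared norm $Z$ satisfies $\E Z=b$ and $\E Z^2\le3b^2$. Anderson's inequality gives $\PP(\|\widehat\theta-Bg\|^2>x)\ge\PP(Z>x)$. Therefore
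\begin{align*}
\E\big[\|\widehat\theta-Bg\|^2\mathbf 1_{g\in t\calF}\big]
&\ge\int_0^\infty\big(\PP(Z>x)-p\big)_+dx\\
&=b-\int_0^\infty\min\{\PP(Z>x),p\}\,dx\ \ge\ b-\sqrt{p\,\E Z^2}\ \ge\ \frac b3 .
\end{align*}
Here the last integral equals the integral over $[0,p]$ of the decreasing rearrangement of $Z$, and we used Cauchy--Schwarz. The left side is at most the worst-case error of $\widehat\theta$ on $t\calF$. Thus $b\le3t^2e^*(\sigma)\le21T^2e^*(\sigma)$.

\textbf{Part (b).} Choose $(A_k,M_k,B_k,\eta_k)$ inductively by Lemma \ref{lem:block}, with $m$ the total number of rows of $A_1,\dots,A_{k-1}$. Then choose positive numbers in the order $\delta_1,\sigma_1,\delta_2,\sigma_2,\dots$, decreasing to zero so fast that, for every $k$,
\begin{gather}
\sum_{j<k}\delta_j^2\|M_j\|_\HS^2\frac{\sigma_k^2}{\sigma_j^2}\le\delta_k^2,\qquad
\sum_{j>k}\delta_j^2\sup_\calF|B_j\phi|^2\le\delta_k^2,\label{eq:glue1}\\
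\sum_{j>k}\sigma_j^2\sup_\calF|A_j\phi|^2\le\sigma_k^2.\label{eq:glue2}
\end{gather}
Set $L\phi=(\sigma_jA_j\phi)_j$ and $B\phi=(\delta_jB_j\phi)_j$. Identify the coordinates of $L\phi$ with coefficients in the cosine basis of $L^2(0,1)$. If the decay is fast enough, the series for the kernel of $L$ converges uniformly, and $B$ is compact.

At noise level $\sigma_k$, let $y_j$ be the $j$-th block of the data. Estimate the blocks $j<k$ of $B\phi$ by $\delta_jM_jy_j/\sigma_j$, block $k$ by Lemma \ref{lem:block}(i), and the later blocks by zero. By \eqref{eq:glue1}, $e^*(\sigma_k)\le3\delta_k^2$.

For the linear error, write $g\sim\mathcal N(0,Q_{\eta_k})$ as a linear function of a finite standard Gaussian vector, as in Part (a). The posterior precision of that vector is $I+I_{\le k}+I_{>k}$, where the last two terms come from the blocks $j\le k$ and $j>k$. By \eqref{eq:glue2}, $\tr I_{>k}\le1$. So the precision is at most $2(I+I_{\le k})$, and the later blocks reduce the posterior covariance by at most a factor 2. Lemma \ref{lem:block}(ii) gives $e^{\rm lin}(\sigma_k)\ge b(\eta_k)\ge k\delta_k^2/2$. The ratio of the two errors is at least $k/6$.
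\end{proof}

\section{De-noising and the choice of exploration measure}\label{sec:denoise}

We now take $B=L$, so the goal is to recover the signal $L\phi$. Define the Kolmogorov widths of $\Theta=L\calF$ and the associated error by
\[
d_k=\inf_{\dim V\le k}\ \max_{\theta\in\Theta}\operatorname{dist}(\theta,V),\qquad r(\sigma)=\min_{k\ge0}\,(d_k^2+k\sigma^2).
\]
Projecting the data onto $V$ shows that $e^*\le e^{\rm lin}\le r$.

A Banach space has \emph{weak cotype 2} if there is $C$ such that every linear map $u$ from a Euclidean space into it satisfies $\sqrt k\,a_k(u)\le C\,\E\|u\xi\|$ for all $k$. Here $a_k(u)$ is the distance in operator norm from $u$ to the maps of rank less than $k$. Cotype 2 implies weak cotype 2; see \cite[Chapter 10]{P89}.

By an \emph{exploration measure} we mean a probability measure $\rho$ with a continuous positive density $\rho'=d\rho/d\nu$. Let $\lambda_1(\rho)\ge\lambda_2(\rho)\ge\cdots$ be the eigenvalues, padded with zeros, of the normal operator of $L:L^2_\rho\to L^2_\mu$. Let $\psi_i$ be its orthonormal eigenfunctions. The adaptive RKHS of \cite{LO} has the norm $\|\sum c_i\psi_i\|_{H_G}^2=\sum c_i^2/\lambda_i$. Write $\widehat\phi_{\rho,k,\lambda}$ for the minimizer of \eqref{eq:tik} with this norm over $\operatorname{span}\{\psi_i:i\le k,\ \lambda_i>0\}$.

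\begin{theorem}[De-noising]\label{thm:denoise}
Let $B=L$.
\begin{itemize}
\item[\rm(a)] A solution class admits a constant $C$ with $e^{\rm lin}(\sigma)\le Ce^*(\sigma)$ for all equations \eqref{eq:FIE} and all $\sigma>0$ if and only if $X_*$ has weak cotype 2.
\item[\rm(b)] Let $\calF=\{\phi:\|\phi\|_{L^\infty_\nu}\le1\}$. There is a universal constant $C$ such that, for every equation \eqref{eq:FIE} and every $\sigma>0$,
\[
e^*(\sigma)\le\inf_\rho\ \min_{k\ge0}\,\big(\lambda_{k+1}(\rho)+k\sigma^2\big)\le Ce^*(\sigma).
\]
Moreover, some $\rho,k,\lambda$, depending only on $L$ and $\sigma$, satisfy
\[
\sup_{\phi\in\calF}\E\|L\widehat\phi_{\rho,k,\lambda}-L\phi\|^2\le Ce^*(\sigma).
\]
\end{itemize}
\end{theorem}

In finite dimensions the sets $L\calF$ in Part (b) are zonoids, and they include all linear images of cubes. So Part (b) extends the constant-factor optimality of linear estimators from hyperrectangles \cite{DLM} to all their linear images.

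\begin{remark}[The measure must be optimized]
The exploration measure of \cite{LO} does not give a universal constant. Let $n\geq 2$, and let $\nu,\mu$ be probability measures on finite sets. Take disjointly supported, mean-zero functions $\chi_0,\dots,\chi_n$ on $\calS$, equal to $\pm1$ on supports of measures $\frac12,n^{-2},\dots,n^{-2}$. Take distinct nonconstant Walsh functions $w_0,\dots,w_n$ on $\calT$. Set $\sigma^2=n^{-3}$ and
\[
K(t,s)=2+\tfrac{\sqrt2}{n}w_0(t)\chi_0(s)+\sum_{i=1}^nw_i(t)\chi_i(s).
\]
Then $\int|K|d\mu=2$, so the measure of \cite{LO} is $\nu$, and every $\chi_i$ has eigenvalue $n^{-2}$. A linear spectral regularizer multiplies the corresponding data by a common factor $c$. Its error at $\phi=\chi_0$ is at least $n^{-2}(\frac12(1-c)^2+c^2)\ge n^{-2}/3$. Projection onto $\operatorname{span}\{1,w_0\}$ has error at most $3n^{-3}$ on $\calF$. The ratio is at least $n/9$.
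\end{remark}

Milman and Pisier \cite{MP} proved that the finite-dimensional subspaces of a weak cotype 2 space have uniformly bounded volume ratios. Taking polars and using the reverse Santal\'o inequality \cite{BM} gives the following statement.

\medskip\noindent
(V) \emph{If $X_*$ has weak cotype 2, there is $v\ge1$, depending only on the weak cotype constant, with this property. Every $m$-dimensional image of $\calF$ under a bounded linear map on $L^2_\nu$ lies in a centered ellipsoid with at most $v^m$ times its volume.}
\medskip

\begin{lemma}\label{lem:lower}
If $X_*$ has weak cotype 2, then $r(\sigma)\le C(v)\,e^*(\sigma)$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:lower}
e^*(\sigma)\ge c(v)\min\{d_{n-1}^2,\ n\sigma^2\}\qquad(n\ge1).
\end{equation}
This implies the lemma. Indeed, let $k$ be the least integer with $d_k^2\le(k+1)\sigma^2$. If $k=0$, use $n=1$. Otherwise $d_{k-1}^2>k\sigma^2$ and $r\le3k\sigma^2$, so use $n=k$.

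Assume $d=d_{n-1}>0$, and work in the closed span of $\Theta$. Choose $\theta_1,\dots,\theta_n\in\Theta$ spanning a parallelepiped of maximal volume. Each $\theta_i$ is at distance at least $d$ from the span of the others. So their Gram matrix $\Gamma$ satisfies $\tr\Gamma^{-1}\le n/d^2$, and at least $n/2$ of its eigenvalues are at least $d^2/2$.

Choose a subspace $F$ of dimension $m\le2n$ that contains the $\theta_i$ and is within $2d$ of every point of $\Theta$. Let $Z$ be the orthogonal projection of $\Theta$ onto $F$, and let $\mathcal O\supset Z$ be the ellipsoid from (V). Let $j$ be the number of semi-axes of $\mathcal O$ of length at least $d/3$. Each $\theta_i$ is within $d/3$ of their span, so the eigenvalues of $\Gamma$ after the $j$-th sum to at most $nd^2/9$. If $j<n/4$, that sum would be at least $nd^2/8$. Hence $j\ge n/4$.

Let $\mathcal O'\subset\mathcal O$ be the ellipsoid obtained by shortening these $j$ semi-axes to $d/3$. The function $x\mapsto\vol(Z\cap(x+\mathcal O'))$ is supported in $2\mathcal O$ and has integral $\vol Z\cdot\vol\mathcal O'$. Thus, for some $x$,
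\[
\vol\big(Z\cap(x+\mathcal O')\big)\ge(2v)^{-m}\vol\mathcal O'.
\]
A ball of radius $\varepsilon d/3$ meets $x+\mathcal O'$ in volume at most $\varepsilon^j2^{m/2}\vol\mathcal O'$. To see this, map $\mathcal O'$ to the unit ball. The intersection then lies in the product of a $j$-dimensional ball of radius $\varepsilon$ and an $(m-j)$-dimensional unit ball. A product of two unit balls lies in a ball of radius $\sqrt2$.

Take $\varepsilon=(30v)^{-8}$. A maximal $\varepsilon d/3$-separated subset of $Z\cap(x+\mathcal O')$ has at least $\varepsilon^{-j}(2\sqrt2\,v)^{-m}\ge100^n$ points. Lift them to $\Theta$. Their mutual distances lie between $\varepsilon d/3$ and $5d$. Multiply them by $t=\min\{1,\sigma\sqrt n/(5d)\}$, which keeps them in $\Theta$. The Kullback--Leibler divergences between the resulting laws of $y$ are at most $n/2$. By Fano's inequality, every test among these points has average error probability at least
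\[
1-\frac{n/2+\log2}{n\log100}\ge\frac12 .
\]
Hence $e^*\ge\frac12(t\varepsilon d/6)^2$, which is \eqref{eq:lower}.
\end{proof}

The next lemma is a form of the little Grothendieck theorem. We give the proof because it identifies the measure.

\begin{lemma}\label{lem:rho}
For the class in Theorem \ref{thm:denoise}(b), $\ d_k^2\le\inf_\rho\lambda_{k+1}(\rho)\le\frac\pi2d_k^2$.
\end{lemma}

\begin{proof}
The first inequality holds because $\calF$ lies in the unit ball of $L^2_\rho$. For the second, fix $\varepsilon>0$. Choose an orthogonal projection $P$ of rank at most $k$ with $\|(I-P)L\phi\|\le d_k+\varepsilon$ on $\calF$. Put $\kappa_s=(I-P)K(\cdot,s)\in L^2_\mu$. For $\Sigma\ge0$ with $\tr\Sigma\le1$, define
\[
q_\Sigma(s)=\big(\varepsilon^2+\ip{\Sigma\kappa_s,\kappa_s}\big)^{1/2},\qquad\Phi(\Sigma)=\int q_\Sigma\,d\nu .
\]
Let $\gamma\sim\mathcal N(0,\Sigma)$. Since $\int|\ip{\gamma,\kappa_s}|\,d\nu=\sup_\calF\ip{\gamma,(I-P)L\phi}$, we have
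\[
\Phi(\Sigma)\le\varepsilon\nu(\calS)+\sqrt{\pi/2}\ \E\int|\ip{\gamma,\kappa_s}|\,d\nu\le\varepsilon\nu(\calS)+\sqrt{\pi/2}\,(d_k+\varepsilon).
\]
By weak-$*$ compactness, $\Phi$ has a maximizer $\Sigma$. Differentiating in the direction $z\otimes z-\Sigma$, with $\|z\|=1$, gives
\[
\int\frac{\ip{z,\kappa_s}^2}{q_\Sigma(s)}\,d\nu\le\int\frac{\ip{\Sigma\kappa_s,\kappa_s}}{q_\Sigma(s)}\,d\nu\le\Phi(\Sigma).
\]
For the exploration measure with density
\begin{equation}\label{eq:rho}
\rho'(s)=q_\Sigma(s)/\Phi(\Sigma),
\end{equation}
this says that $(I-P)L:L^2_\rho\to L^2_\mu$ has norm at most $\Phi(\Sigma)$. Hence $\lambda_{k+1}(\rho)\le\Phi(\Sigma)^2$. Let $\varepsilon\to0$.
\end{proof}

Apart from $\varepsilon$, the density \eqref{eq:rho} is proportional to $\E|\ip{\gamma,(I-P)K(\cdot,s)}|$. It has the form used in \cite{LO}, with two changes. The $k$ resolved directions are removed from the kernel, and evaluation at a random point is replaced by an optimized Gaussian test function.

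\begin{proof}[Proof of Theorem \ref{thm:denoise}]
\textbf{Part (a).} Sufficiency follows from Lemma \ref{lem:lower}. For necessity, let $L$ be an observation map given by $f_1,\dots,f_n$, and put $w=w(L\calF)$. We may assume $w>0$. The variational inequality for the Euclidean projection onto $L\calF$ gives $e^*\le\sigma w$. So, by hypothesis and Proposition \ref{prop:dual}, some matrix $M$ has worst-case error at most $C\sigma w$.

Let $V$ be spanned by the right singular vectors of $I-M$ with singular values below $\frac12$. Then $|Mx|\ge|x|/2$ on $V$, and $\operatorname{dist}(\theta,V)\le2|(I-M)\theta|$ for all $\theta$. Hence
\[
\dim V\le4\|M\|_\HS^2\le4Cw/\sigma,\qquad\max_{\theta\in L\calF}\operatorname{dist}(\theta,V)^2\le4C\sigma w.
\]
Taking $\sigma=4Cw/k$ gives $\sqrt k\,d_k\le4Cw$. For the map $u(x)=\sum x_if_i$ into $X_*$, we have $a_{k+1}(u)\le d_k$, $\E\|u\xi\|_*=w$ and $a_1(u)\le2w$. Since continuous functions are dense, $X_*$ has weak cotype 2.

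\textbf{Part (b).} Here $X_*=L^1_\nu$, which has cotype 2 with a universal constant. Lemmas \ref{lem:lower} and \ref{lem:rho} give the first assertion. For the second, assume $L\neq0$, so that $r=r(\sigma)>0$. Let $k$ attain $r$, choose $\rho$ with $\lambda_{k+1}(\rho)\le2r$, and set $\lambda=r^2$. The variance is at most $k\sigma^2\le r$. For $\phi=\sum c_i\psi_i\in\calF$ we have $\sum c_i^2\le1$, and the squared bias is
\[
\sum_{i\le k}\lambda_i\Big(\frac{\lambda}{\lambda_i^2+\lambda}\Big)^2c_i^2+\sum_{i>k}\lambda_ic_i^2\le\max\{\sqrt\lambda/2,\ \lambda_{k+1}\}\le2r .
\]
The error is thus at most $3r$, and Lemma \ref{lem:lower} finishes the proof.
\end{proof}

\section{Bounded noise gives a different answer}\label{sec:bounded}

Deterministic regularization theory assumes only $\|y-L\phi\|\le\delta$. In that model every method has worst-case error at least
\[
\omega(\delta)=\sup\{\|B\phi\|:\phi\in\calF,\ \|L\phi\|\le\delta\},
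\]
because the datum $y=0$ is compatible with both $\phi$ and $-\phi$.

\begin{theorem}[Type 2 is not necessary under bounded noise]\label{thm:bounded}
There are a solution class $\calF\subset L^2(0,1)$ and a constant $C$ such that $X$ does not have type 2 and the following holds. For all bounded operators $L,B$ from $L^2(0,1)$ into Hilbert spaces and all $\delta>0$, some bounded linear $M$ satisfies
\[
\sup\{\|My-B\phi\|:\phi\in\calF,\ \|y-L\phi\|\le\delta\}\le C\,\omega(\delta).
\]
\end{theorem}

By Theorem \ref{thm:main}(b), linear methods can miss the minimax rate on this same class under Gaussian noise.

The class is polar to the ball of a variant of Johnson's modified Tsirelson space \cite{Johnson}. Let $n_0=0$ and $n_{l+1}=2\cdot4^{(l+5)n_l}$. Fix a strictly increasing $h:\mathbb N\to\mathbb N$ with
\begin{equation}\label{eq:h}
h(1+n_{l-1}/2)\ge(20n_l^2)^{n_l}\qquad(l\ge1).
\end{equation}
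Let $\frakS_0$ consist of the subsets of $\mathbb N=\{1,2,\dots\}$ with at most one element. A set belongs to $\frakS_{k+1}$ if, for some $m$, it lies in $[m,\infty)$ and is a union of at most $h(m)$ members of $\frakS_k$. These families increase with $k$ and are closed under taking subsets. Let $Y$ be the completion of the finitely supported sequences in the norm
\[
\|f\|_Y^2=\sum_{k\ge0}2^{-k-1}\max_{I\in\frakS_k}\sum_{i\in I}f_i^2 .
\]
Since $\|f\|_Y\le\|f\|_{\ell^2}$, the unit ball $\calF$ of $X=Y^*$ is a solution class in $\ell^2\cong L^2(0,1)$.

\begin{lemma}\label{lem:space}
\begin{itemize}
\item[\rm(a)] Disjointly supported vectors satisfy $\|\sum f_j\|_Y^2\le\sum\|f_j\|_Y^2$. If there are at most $h(m)$ of them, all supported in $[m,\infty)$, then also $\|\sum f_j\|_Y^2\ge\frac12\sum\|f_j\|_Y^2$.
\item[\rm(b)] $Y$ is reflexive, and it has an equivalent norm $N$ such that, for some $C_0$,
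\begin{equation}\label{eq:smooth}
N(f+g)^2+N(f-g)^2\le2N(f)^2+C_0N(g)^2.
\end{equation}
\item[\rm(c)] $X$ does not have type 2.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The upper bound is immediate. For the lower bound, choose for each $j$ a maximizing set of $\frakS_k$ inside the support of $f_j$. The union of these sets lies in $\frakS_{k+1}$. Sum over $k$.

(b) The squared norm is a convex function of $(f_i^2)_i$, so $Y$ is a 2-convex Banach lattice. Among $2m$ disjoint unit vectors, at least $m$ are supported in $[m,\infty)$. By (a), the sum of the $2m$ vectors has norm at least $\sqrt{m/2}$. So $Y$ does not contain disjoint copies of the $\ell_\infty^n$ bases uniformly. Such a lattice is $q$-concave for some $q<\infty$. A 2-convex, $q$-concave lattice has an equivalent norm with modulus of smoothness of power type 2. Both facts are in \cite[Section 1.f]{LT}. This modulus implies reflexivity and \eqref{eq:smooth}; see \cite{BCL} for the latter.

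(c) Each $\frakS_k$ consists of finite sets, and it is closed in $\{0,1\}^{\mathbb N}$ by induction. Indeed, if members of $\frakS_{k+1}$ converge to a nonempty set $I$, their integers $m$ are eventually at most $\min I$. Along a subsequence, $m$ is constant and each of the pieces converges.

The continuous functions $I\mapsto\mathbf 1_I(i)$ tend to zero pointwise as $i\to\infty$, hence weakly in $C(\frakS_k)$. By Mazur's lemma, there is a finitely supported probability vector $p$ with $\sum_{i\in I}p_i\le2^{-k}$ for all $I\in\frakS_k$. Then $f=\sqrt p$ has $\|f\|_{\ell^2}=1$ and $\|f\|_Y^2\le2^{1-k}$. The unit vectors have norm one and the norm is invariant under sign changes. So $Y$ fails cotype 2 with random signs, which is equivalent to cotype 2 with Gaussian coefficients. Type 2 of $X$ would imply cotype 2 of $Y$.
\end{proof}

Let $H$ be any Hilbert space, and let $Z=X\oplus_2H$. Inequality \eqref{eq:smooth} extends to $Z^*=Y\oplus_2H$ with constants independent of $H$. The next lemma is Johnson's argument \cite{Johnson}.

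\begin{lemma}\label{lem:local}
Let $E\subset Z$ have dimension at most $n_l$. There is a subspace $F\subset E$ of codimension at most $n_{l-1}/2$ such that every contraction from $F$ into a Hilbert space extends to $Z$ with norm at most $2$.
\end{lemma}

\begin{proof}
Put $n=n_l$ and $m=1+n_{l-1}/2$. Let $F$ consist of the vectors in $E$ whose $X$-component is supported in $[m,\infty)$, and let $F_X$ be the space of these components. Take an Auerbach basis $(x_j)$ of $F_X$. Let $a=\sum_j|x_j|$ coordinatewise, so that $\|a\|_X\le n$.

Partition the support of $a$ into at most $(20n^2)^n$ sets $I_\alpha$ on which each ratio $x_j/a$ varies by at most $1/(10n^2)$. Every $x\in F_X$ is then within $\|x\|/10$ of the span of the vectors $a\mathbf 1_{I_\alpha}$.

Let $f_\alpha\in Y$ be a unit vector, supported on $I_\alpha$, that norms $a\mathbf 1_{I_\alpha}$. By Lemma \ref{lem:space}(a), \eqref{eq:h} and duality, the map $Jx=(\ip{f_\alpha,x})_\alpha$ is a contraction, and $|Jx|\ge\|x\|/\sqrt2$ on that span. So $|Jx|\ge(0.9/\sqrt2-0.1)\|x\|\ge\|x\|/2$ on $F_X$. Thus $J\oplus I_H$ is a contraction from $Z$ into a Hilbert space, bounded below by $\frac12$ on $F$. Extend by projecting orthogonally onto the image of $F$.
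\end{proof}

The new step is to combine these partial extensions without accumulating a loss.

\begin{lemma}\label{lem:ext}
There is a constant $C_1$, independent of $H$, such that every contraction $S$ from a subspace $E\subset Z$ into a Hilbert space extends to $Z$ with norm at most $C_1$.
\end{lemma}

\begin{proof}
By compactness in the weak operator topology, we may assume $\dim E<\infty$. We claim that for all $z_1,\dots,z_r\in E$,
\begin{equation}\label{eq:claim}
\sum_i\|Sz_i\|^2\le C_1^2\,\sup_D\sum_i\|Dz_i\|^2,
\end{equation}
where $D$ ranges over the contractions from $Z$ into Hilbert spaces.

Both sides are invariant under orthogonal recombination of the $z_i$. So we may assume that the vectors $Sz_i$ are orthogonal, with lengths $s_1\ge s_2\ge\cdots$. Pad the family with zeros, and let $E_l=\operatorname{span}\{z_i:i\le n_l\}$. Only finitely many $l$ are needed below. Lemma \ref{lem:local} gives operators $D_l:Z\to S(E_l)$ with $\|D_l\|\le2$ such that $D_l-S$ has rank at most $n_{l-1}/2$ on $E_l$.

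Let $G_l\subset Z^*$ be the span of the ranges of $D_j^*$ for $j\le l-2$. For $l\ge3$ it has dimension at most $2n_{l-2}$. Its $N$-unit sphere therefore has a $2^{-l-1}$-net with at most $4^{(l+3)n_{l-2}}=n_{l-1}/2$ points. Let $W_l\subset Z^*$ be the common kernel of norming functionals of these points, and put $W_1=W_2=Z^*$. For $f\in G_l$ and $g\in W_l$, we have $N(f-g)\ge(1-2^{-l-1})N(f)$. By \eqref{eq:smooth},
\begin{equation}\label{eq:step}
N(f+g)^2\le(1+2^{-l})N(f)^2+C_0N(g)^2 .
\end{equation}

Let $R_l$ be the orthogonal projection of $S(E_l)$ onto $\{a:D_l^*a\in W_l\}$. Its corank is at most $n_{l-1}/2$. Iterating \eqref{eq:step} over the indices $l$ of one parity gives
\[
\Big\|\sum_lD_l^*R_la_l\Big\|^2\le C_2^2\sum_l\|a_l\|^2
\]
with a fixed $C_2$, because $\prod(1+2^{-l})<\infty$. So the Hilbert-valued operators $(R_lD_l)_{l\text{ odd}}$ and $(R_lD_l)_{l\text{ even}}$ have norms at most $C_2$.

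On $E_l$, the operator $R_lD_l-S$ has rank at most $n_{l-1}$. The Eckart--Young theorem gives
\[
\sum_{i\le n_l}\|R_lD_lz_i\|^2\ge\sum_{n_{l-1}<i\le n_l}s_i^2 .
\]
Summing over $l$ proves \eqref{eq:claim} with $C_1^2=2C_2^2$.

We finish by the usual separation argument. The quadratic forms $q$ on $Z$ with $0\le q\le\|\cdot\|^2$ form a convex set that is compact for pointwise convergence. Apply the minimax theorem to this set and the positive semi-definite tensors $\sum z_i\otimes z_i$ on $E$ of trace one in a fixed basis. By \eqref{eq:claim}, one such $q$ satisfies $\|Sz\|^2\le C_1^2q(z)$ on $E$. Orthogonal projection onto the image of $E$ in the Hilbert space defined by $q$ yields the extension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
By Lemma \ref{lem:space}(c), $X$ does not have type 2. Let $H$ be the data space. On the subspace $\{(\phi,L\phi/\delta):\phi\in X\}$ of $Z$, the map $S(\phi,L\phi/\delta)=B\phi$ has norm at most $\omega(\delta)$. Let $\widetilde S$ be its extension from Lemma \ref{lem:ext}, and set $My=\widetilde S(0,y/\delta)$. Then
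\[
My-B\phi=\widetilde S\big(-\phi,(y-L\phi)/\delta\big).
\]
For $\phi\in\calF$ and $\|y-L\phi\|\le\delta$, this has norm at most $\sqrt2\,C_1\omega(\delta)$.
\end{proof}

\section{Discussions and limitations}\label{sec:limits}

\paragraph{Scope of the comparison.} The results concern worst-case errors over a known class, up to constant factors. The RKHS in \eqref{eq:est} and the measure \eqref{eq:rho} may change with the noise level. The negative results cover all linear estimators, but they do not cover a hyper-parameter selected from $y$ or from the true solution. In Theorem \ref{thm:main}(b), the loss is constructed together with the kernel. A class without type 2 may still be favorable for a particular operator or loss, as Theorem \ref{thm:denoise}(b) shows.

\paragraph{Computation.} The covariance in Proposition \ref{prop:dual} maximizes a concave functional. So does the operator $\Sigma$ in \eqref{eq:rho}, once $P$ is given. We do not claim that these problems, or the choice of $P$, can be solved efficiently in general. The universal constant in Theorem \ref{thm:denoise} has not been optimized.

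\section{Conclusion and future work}\label{sec:concl}

Under Gaussian white noise, adaptive Hilbert norms attain the minimax rate on a solution class, for all Fredholm equations and all loss operators, exactly when the class has type 2. For de-noising with a uniform constant, the condition is weak cotype 2 of the predual. For bounded solutions, an optimized exploration measure makes the truncated regularizer of Lu and Ou near-minimax for de-noising. Under bounded noise, type 2 is not necessary for near-optimality of linear methods.

Two questions remain. One is to characterize the favorable classes when the loss is fixed to be the $L^2$ norm. The other is to decide for which type 2 classes a single RKHS norm serves all noise levels.

\end{document}
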